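# Low-Cost Proportional Committees Without Over-Representation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee of $k$ agents is to be chosen among $n$ agents in a metric space, and its cost is the total distance between agents and committee members. The main theorem of Jerrett and Anshelevich (2025) states that a greedy algorithm returns a committee of at most four times the optimal cost that satisfies three axioms: proportionally representative fairness (PRF), no over-representation (NORP), and metric justified representation (mJR). We give a short proof of the PRF, NORP and cost guarantees for the same algorithm. The original cost analysis builds a charging injection by backward induction, whereas ours sorts the agents once and applies the pigeonhole principle.

The mJR clause is false as stated. For every $1\le\alpha<2$, there is an instance with 24 agents in which no committee satisfies both NORP and $\alpha$-approximate mJR. We prove the clause with the best possible factor, which is 2. We also show that exact mJR can be obtained in place of NORP.

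## 1 Introduction

When a population elects a committee from its own ranks, each voter is affected by every member. If disagreement is modeled by distance, it is natural to judge the committee by the sum of all voter-to-member distances.

An instance consists of a set $N$ of $n$ agents, a pseudometric $d$ on $N$, and an integer $1\le k\le n$. A *committee* is a set $X\subseteq N$ of $k$ agents, called *representatives*. Its cost is
$$\operatorname{cost}(X)=\sum_{v\in N}\sum_{x\in X}d(v,x),$$
and $\mathrm{OPT}$ denotes a committee of least cost. For nonempty $S\subseteq N$, we write $D(S)$ for the diameter of $S$ and put $d(x,S)=\min_{v\in S}d(x,v)$.

**Proportional representation.** The cheapest committee may give every seat to a narrow majority. The following axiom of Aziz et al. (2024), in the form used by Jerrett and Anshelevich, guarantees each large group its share of nearby seats.

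**Definition 1.1.** A committee $X$ satisfies *PRF* if, for every integer $\ell\ge1$ and every $S\subseteq N$ with $|S|\ge\ell n/k$, at least $\ell$ representatives $x$ have $d(x,S)\le D(S)$.

**Avoiding over-representation.** PRF still lets many representatives crowd into a thinly populated region. Jerrett and Anshelevich introduced a second axiom to exclude this.

**Definition 1.2.** A committee $X$ satisfies *NORP* if, for every nonempty $T\subseteq X$, more than $(|T|-1)n/k$ agents $v$ have $d(v,T)\le D(T)$.

This is the form given in their Section 3. Their Definition 1.2 has the weaker condition $d(v,X)\le D(T)$. All our results, positive and negative, hold under either reading.

### Our Contributions

Theorem 5.1 of Jerrett and Anshelevich (2025) asserts that their Algorithm 4 achieves PRF, NORP, cost at most $4\operatorname{cost}(\mathrm{OPT})$, and mJR (Definition 3.1 below). We prove the first three assertions unchanged, for all pseudometrics and all $k\le n$. The proof is self-contained, and it derives PRF and the cost bound from the same inequality.

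The fourth assertion cannot be proved, because mJR and NORP are incompatible. We show that their algorithm satisfies 2-approximate mJR, and that no algorithm guaranteeing NORP has a better factor. A small change to the algorithm gives exact mJR instead of NORP, with the same proofs of PRF and of the cost bound.

| Result | Cost factor | PRF | mJR factor | NORP |
|---|---|---|---|---|
| Achieved (Theorem 5.1) | 4 | yes | 2 | yes |
| Achieved (Theorem 6.1) | 4 | yes | 1 | not guaranteed |
| Impossible in general (Proposition 4.1) | any | not required | below 2 | yes |

*Table 1: Summary of results. Both algorithms run in polynomial time.*

## 2 Related Work

Selecting representatives by growing balls goes back to the Greedy Capture algorithm of Chen et al. (2019) and the Expanding Approvals rule of Aziz and Lee (2020). Aziz et al. (2024) and Kalayci et al. (2024) study metric versions in which each representative uses up one quota of agents. Kellerhals and Peters (2024) defined mJR and related it to other fairness notions. More recently, Cookson et al. (2026) determined the best approximation of the Droop core when agents can serve as centers, and Baychkov et al. (2026) studied over-representation in approval voting.

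The closest work is Jerrett and Anshelevich (2025), and we know of no other proof of their result. We take the following from it:

- the algorithm, and the device of copying agents when $k\nmid n$;
- the NORP argument, which we shorten;
- the observation that many uncovered agents near the optimum force a small radius (their Lemma 5.8);
- the comparison of a part's best agent with its average agent (their Proposition 4.3).

Our counterexample uses two stars. It is related to the single star with which their Appendix B separates NORP from the stronger axiom mPJR.

The new step is to apply the radius observation to the prefixes of one sorted list. Bounding a block of a sorted list by its neighboring block is itself a standard device, familiar from linear grouping in bin packing (Fernandez de la Vega and Lueker, 1981). Our PRF argument is the usual quota count for Expanding Approvals.

## 3 Model and Techniques

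Put $q=n/k$. In the body of the paper $q$ is an integer, and Appendix A removes this assumption. The *radius* of a nonempty set $S\subseteq N$ is
$$R(S)=\min_{c\in N}\max_{v\in S}d(c,v).$$
An agent $c$ attaining the minimum is a *center* of $S$, and need not belong to $S$. By the triangle inequality, $D(S)\le2R(S)$.

**Definition 3.1.** For $\alpha\ge1$, a committee satisfies *$\alpha$-mJR* if for every $S\subseteq N$ with $|S|\ge q$, some representative $x$ has $d(x,S)\le\alpha R(S)$. The case $\alpha=1$ is called *mJR*.

For integer $q$, it is equivalent to require this only when $|S|=q$, as Jerrett and Anshelevich do.

The *height* of an agent is its average distance to the optimal committee, and $H$ is the total height:
$$h(v)=\frac1k\sum_{o\in \mathrm{OPT}}d(v,o),\qquad H=\sum_{v\in N}h(v)=\frac{\operatorname{cost}(\mathrm{OPT})}{k}.$$
Averaging $d(u,v)\le d(u,o)+d(o,v)$ over $o\in\mathrm{OPT}$ gives
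$$d(u,v)\le h(u)+h(v).\tag{1}$$

**Techniques.** The algorithm covers $q$ agents per round with a ball, and the main task is to pay for the distances inside these balls. The original proof treats each $o\in\mathrm{OPT}$ separately. It splits every covered set into good and bad agents, then runs backwards through the rounds to build an injection, while maintaining a pool of spare agents with three invariants.

We never track which agents were covered, only how many. Before round $i$ that number is $(i-1)q$, so at least $q$ of the $iq$ lowest agents are still uncovered. By (1) they are close together, which bounds the radius of round $i$ in terms of the sorted heights alone.

## 4 Basic Incompatibility of mJR and NORP

We first show that the mJR clause has to be weakened, whichever algorithm is used.

**Proposition 4.1.** *For every $\alpha\in[1,2)$, there is an instance with $n=24$ and $k=3$ in which no committee satisfies both $\alpha$-mJR and NORP.*

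*Proof.* Join two hubs $a$ and $b$ by an edge of length $\alpha/2$, and attach 11 leaves to each hub by edges of length 1. The agents are the 24 vertices of this tree, with path distances, so $q=8$.

Let $X$ satisfy $\alpha$-mJR. Since $|X|=3$, there is a set $S$ of 8 leaves of $a$ that is disjoint from $X$. It has $R(S)\le1$. Every agent outside $S\cup\{a\}$ is at distance at least $1+\alpha/2>\alpha$ from $S$. Hence $a\in X$, and by symmetry $b\in X$.

The set $T=\{a,b\}\subseteq X$ has $D(T)=\alpha/2<1$. Only the three representatives lie within that distance of $X$, whereas NORP requires more than 8 agents. ∎

The error in the original argument is in its Lemma 5.4, which assumes that the ball around a center of $S$ is still growing at radius $R(S)$. A center outside $S$ may already have been covered, and the algorithm then stops its ball.

## 5 Main Result: Low Cost, PRF, and NORP Together

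The following is Algorithm 4 of Jerrett and Anshelevich, written in discrete rounds. The set $Z_i$ consists of the agents still *uncovered* at the start of round $i$.

> **Algorithm 1.** Set $Z_1=N$. For $i=1,\dots,k$:
>
> 1. If $i<k$, find a smallest closed ball that is centered at an agent of $Z_i$ and contains at least $q$ agents of $Z_i$. Let $x_i$ be its center. If $i=k$, let $x_k$ be an agent of least height in $Z_k$.
> 2. Let $S_i$ consist of the $q$ agents of $Z_i$ nearest to $x_i$, including $x_i$ itself. *Cover* them by setting $Z_{i+1}=Z_i\setminus S_i$.
>
> Return $X=\{x_1,\dots,x_k\}$. Remaining ties are broken arbitrarily.

The sets $S_i$ partition $N$, with $S_k=Z_k$, and the $x_i$ are distinct. The running time is polynomial, since $\mathrm{OPT}$ consists of the $k$ agents with the smallest total distance to $N$.

**Theorem 5.1.** *On every instance, Algorithm 1 (applied as in Appendix A if $k\nmid n$) returns a committee $X$ that satisfies PRF, NORP and 2-mJR and has $\operatorname{cost}(X)\le4\operatorname{cost}(\mathrm{OPT})$. The exact mJR condition holds for every set of at least $n/k$ agents that contains one of its centers.*

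Let $\delta_i=\max_{v\in S_i}d(v,x_i)$ be the radius used in round $i$. For $i<k$, the minimality in step 1 gives
$$\delta_i\le\max_{v\in U}d(c,v)\le D(U)\qquad\text{whenever } c\in U\subseteq Z_i\text{ and }|U|\ge q.\tag{2}$$
The next four lemmas prove the theorem.

**Lemma 5.2.** *$X$ satisfies PRF.*

*Proof.* Let $|S|\ge\ell q$. Each round covers $q$ agents, so at least $\ell$ rounds cover a member of $S$. Let $i$ be any of the first $\ell$ such rounds. At most $(\ell-1)q$ members of $S$ were covered earlier, so $|S\cap Z_i|\ge q$. If $i<k$, then (2) with $U=S\cap Z_i$ gives $d(x_i,S)\le\delta_i\le D(S)$. If $i=k$, then $|Z_k|=q$ forces $x_k\in Z_k\subseteq S$. ∎

**Lemma 5.3.** *$X$ satisfies NORP.*

*Proof.* Let $x_j$ be the last-chosen member of a nonempty set $T\subseteq X$. For every other $x_i\in T$, the agent $x_j$ lies in $Z_i\setminus S_i$. Since $S_i$ consists of the agents of $Z_i$ nearest to $x_i$, we get $\delta_i\le d(x_i,x_j)\le D(T)$. These $|T|-1$ disjoint sets $S_i$, together with $x_j$, give $(|T|-1)q+1$ agents within distance $D(T)$ of $T$. ∎

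**Lemma 5.4.** *$X$ satisfies 2-mJR. If $|S|\ge q$ and $S$ contains one of its centers, then $d(x,S)\le R(S)$ for some $x\in X$.*

*Proof.* The first claim follows from PRF with $\ell=1$, since $D(S)\le2R(S)$. For the second, let $i$ be the first round that covers a member of $S$, so that $S\subseteq Z_i$. If $i<k$, then (2) with $U=S$ and $c$ a center gives $d(x_i,S)\le\delta_i\le R(S)$. If $i=k$, then $x_k\in Z_k=S$. ∎

**Lemma 5.5.** $\operatorname{cost}(X)\le4\operatorname{cost}(\mathrm{OPT})$.

*Proof.* List the agents so that their heights are $h_1\le\dots\le h_n$, and let $i<k$. Only $(i-1)q$ agents are covered before round $i$, so at least $q$ of the first $iq$ agents lie in $Z_i$. By (1), their diameter is at most $2h_{iq}$. Hence (2) gives
$$q\,\delta_i\le 2q\,h_{iq}\le2\,(h_{iq+1}+\dots+h_{(i+1)q}).$$
The blocks on the right are disjoint for different $i$, so $q\sum_{i<k}\delta_i\le2H$.

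Let $u_i$ be an agent of least height in $S_i$, taking $u_k=x_k$. The sets $S_i$ have size $q$ and partition $N$, so $q\sum_i h(u_i)\le H$. By the triangle inequality and (1),
$$d(v,x_i)\le h(v)+h(u_i)+d(u_i,x_i).$$
The last term is at most $\delta_i$ for $i<k$ and is zero for $i=k$. Summing over all $v$ and $i$, and using $n=kq$, we obtain
$$\operatorname{cost}(X)\le kH+kq\sum_{i=1}^k h(u_i)+kq\sum_{i<k}\delta_i\le kH+kH+2kH=4\operatorname{cost}(\mathrm{OPT}).\qquad∎$$

## 6 Exact mJR in Place of NORP

Proposition 4.1 forces a choice between NORP and exact mJR. The same analysis also handles the second choice.

**Theorem 6.1.** *On every instance, one can compute in polynomial time a committee that satisfies PRF and mJR and has cost at most $4\operatorname{cost}(\mathrm{OPT})$.*

*Proof.* In rounds $i<k$ of Algorithm 1, allow the ball to be centered at any agent not yet selected, covered or not, as in Expanding Approvals. In step 2, require $x_i\in S_i$ only when $x_i\in Z_i$.

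No earlier representative lies in $Z_i$. So the representatives are distinct, every agent of $Z_i$ is still an allowed center, and (2) holds. The proofs of Lemmas 5.2 and 5.5 never use $x_i\in Z_i$ for $i<k$, so they apply verbatim.

For mJR, let $|S|\ge q$ and let $c$ be a center of $S$. If $c\in X$, we are done. Otherwise, let $i$ be the first round that covers a member of $S$, so that $S\subseteq Z_i$. If $i<k$, the ball of radius $R(S)$ around $c$ was allowed, and therefore $d(x_i,S)\le\delta_i\le R(S)$. If $i=k$, then $x_k\in Z_k=S$. ∎

## 7 Conclusion

PRF and the factor 4 both follow from inequality (2). Applied to an arbitrary group, it gives proportionality. Applied to the agents nearest the optimum, it gives the cost bound. Exact mJR cannot be guaranteed together with NORP, and 2 is the best factor that can. We leave open the question of Jerrett and Anshelevich whether PRF and NORP can always be achieved together with a cost factor below 4.

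## References

- H. Aziz and B. E. Lee. The expanding approvals rule: improving proportional representation and monotonicity. *Social Choice and Welfare* 54, 2020.
- H. Aziz, B. E. Lee, S. Morota Chu, and J. Vollen. Proportionally representative clustering. *WINE*, 2024. arXiv:2304.13917.
- A. Baychkov, M. Lackner, J. Maly, O. Nardi, and J. Peters. Beyond lower quota: avoiding overrepresentation in multi-winner voting. arXiv:2606.19968, 2026.
- X. Chen, B. Fain, L. Lyu, and K. Munagala. Proportionally fair clustering. *ICML*, 2019. arXiv:1905.03674.
- B. Cookson, E. Deltl, and Y. Oh. Optimally selecting representative agents from a metric space. arXiv:2608.29097, 2026.
- W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1, 1981.
- C. Jerrett and E. Anshelevich. Low cost, fair, and representative committees in a metric space. arXiv:2510.21039, version of October 2025.
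- Y. Kalayci, D. Kempe, and V. Kher. Proportional representation in metric spaces and low-distortion committee selection. *AAAI*, 2024.
- L. Kellerhals and J. Peters. Proportional fairness in clustering: a social choice perspective. *NeurIPS*, 2024. arXiv:2310.18162.

## Appendix A: The Case Where $k$ Does Not Divide $n$

Replace each agent by $k$ copies at the same point. The new instance has the integer quota $n$, and we run the algorithm on it. Break ties in step 2 so that $S_i$ contains all uncovered copies of the agent just selected. This is possible because there are at most $k\le n$ of them, all at distance zero from $x_i$.

For Theorem 6.1, also forbid copies of a selected agent as later centers. They are all covered, so (2) is unaffected. In the mJR argument, a forbidden center $c$ has a copy in the committee, which serves equally well.

In both cases the output consists of copies of $k$ distinct agents, and we let $X$ be the set of those agents. The guarantees transfer as follows.

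- **Cost.** The output costs $k\operatorname{cost}(X)$. The new optimum costs at most $k\operatorname{cost}(\mathrm{OPT})$, as one sees by taking one copy of each member of $\mathrm{OPT}$.
- **PRF and mJR.** A set of at least $\ell n/k$ agents has at least $\ell n$ copies. The set of copies has the same diameter, radius and distances to representatives, and it contains a center if the original set does.
- **NORP.** More than $(|T|-1)n$ copies within distance $D(T)$ of $T$ come from more than $(|T|-1)n/k$ agents within that distance.

Hence Theorems 5.1 and 6.1 hold for all $1\le k\le n$.
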